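\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title{\Large\bf An elementary proof of the discrete Terrell characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Papadatos (2022) proved that the minimum and the maximum of two independent
uniform draws from a list of $N$ real numbers, not all equal, have correlation
at most $(1-N^{-2})/(2+N^{-2})$, with equality exactly when the numbers form an
arithmetic progression. His proof expands the list in Hahn polynomials.

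This note derives the whole theorem from an identity for the signs of three
differences, the nonnegativity of a variance, and one application of the
Cauchy--Schwarz inequality. It uses no orthogonal polynomials, recursions or
eigenvalues.
\end{abstract}

{\footnotesize
\noindent{\it MSC}: Primary 60E15; 62E10; Secondary 62G30.

\noindent{\it Key words and phrases}: order statistics; correlation coefficient;
finite population; Cauchy--Schwarz inequality.\par}

\section{Introduction and main result}
\label{sec.1}

Let $X_1,X_2$ be independent observations from a non-degenerate distribution $F$
with finite variance. Write $X_{1:2}$ for the smaller one, $X_{2:2}$ for the
larger one, and
\[
\rho_{12}:=\rho(X_{1:2},X_{2:2})
=\frac{\Cov(X_{1:2},X_{2:2})}{\sqrt{\Var X_{1:2}\,\Var X_{2:2}}}
\]
for their correlation. Terrell determined how large this number can be.

\begin{theo}[Terrell, 1983]
\label{theo.Terrell}
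For continuous $F$ with finite variance, $\rho_{12}\leq 1/2$. The value $1/2$
occurs precisely when $F$ is uniform on an interval.
\end{theo}

Terrell worked with Legendre series. Sz\'ekely and M\'ori (1985) dropped the
continuity assumption and treated every sample size, by computing the maximal
correlation of two uniform order statistics. L\'opez-Bl\'azquez and
Casta\~no-Mart\'inez (2006) dealt with sampling without replacement, and Papadatos
and Xifara (2013) traced these results to a common polynomial regression
property. Papadatos (2022) observed that this property fails for sampling
{\it with} replacement from a population of size $N\geq3$. He nevertheless found
the sharp bound for samples of size two, in the following setting.

\begin{defi}
A random variable is {\it uniform on the population}
$\mathcal P=\{x_1,\ldots,x_N\}$, in which values may be repeated, if it is
distributed as $x_U$, where $U$ is uniform on $\mathcal P_0:=\{1,\ldots,N\}$.
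\end{defi}

\begin{theo}[Papadatos, 2022]
\label{theo.main}
Let $N\geq2$ and $x_1\leq\cdots\leq x_N$, with $x_1<x_N$. If $X_1,X_2$ are
independent and uniform on $\mathcal P=\{x_1,\ldots,x_N\}$, then
\[
\rho_{12}\leq\frac{1-N^{-2}}{2+N^{-2}}.
\]
Equality holds if and only if $x_2-x_1=x_3-x_2=\cdots=x_N-x_{N-1}$.
\end{theo}

The original proof, which is the only one we know of, follows Terrell's method.
It expresses the two variances as tridiagonal quadratic forms in the Hahn
coefficients of the population. These forms are then written as sums of squares,
with weights supplied by a recursively defined sequence of rational functions,
and the weights are estimated by induction.

Our purpose is to prove Theorem~\ref{theo.main} without any such expansion. The
only troublesome quantity is the difference of the two variances. We write half
of it as a covariance $\Cov(R,W)$, where $R$ is the deviation of the population
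from the best-fitting arithmetic progression and $W$ is an explicit random
variable. The Cauchy--Schwarz inequality then gives the bound together with its
equality case.

The new step is the choice of $W$ and the estimate of its variance; the tools are
classical. The moment formulas (\ref{moments}) appear, in Hahn coordinates, in
Papadatos (2022), and the one for the covariance is older; see Balakrishnan and
Balasubramanian (1993). Inequality (\ref{projection}) is an instance of
Hoeffding's (1948) projection inequality for symmetric kernels. The sign identity
(\ref{signs}) is folklore in the theory of rank correlation; cf.\ Kendall (1970).
All three are proved below, so that no outside result is needed.

\section{Proof of Theorem \ref{theo.main}}
\label{sec.2}

Let $U_1,U_2,U_3$ be independent and uniform on $\mathcal P_0$, and let
$U_{1:2}\leq U_{2:2}$ be the ordered values of $U_1,U_2$. Fix a non-constant
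$g:\mathcal P_0\to\mathbb R$, not necessarily monotone. We study the correlation
of $Z_1:=g(U_{1:2})$ and $Z_2:=g(U_{2:2})$, so we may assume that
$\E g(U_1)=0$. Put $X_i:=g(U_i)$, $X:=X_1$ and $s_{ij}:=\sign(U_i-U_j)$, where
$\sign 0=0$. Define the random variables
\[
T:=\E(s_{12}\mid U_1)=\frac{2U_1-N-1}{N},
\qquad
G:=\E(s_{12}X_2\mid U_1),
\]
and the numbers
\[
v:=\E X^2,\qquad m:=\E(TX),\qquad b:=\E(TX^2).
\]
Interchanging $U_1$ and $U_2$ reverses the sign of $s_{12}$. Hence
\begin{equation}
\label{swap}
\E T=0,\qquad \E G=\E(s_{12}X_2)=-m,\qquad \E(XG)=\E(s_{12}X_1X_2)=0.
\end{equation}

\begin{lem}
\label{lem.two}
We have
\begin{equation}
\label{moments}
\Var Z_1=v-m^2-b,\qquad \Var Z_2=v-m^2+b,\qquad \Cov(Z_1,Z_2)=m^2,
\end{equation}
and
\begin{equation}
\label{projection}
\E\big[(TX-G)^2\big]\leq v+2m^2.
\end{equation}
\end{lem}

\begin{proof}
The sum $S:=Z_2+Z_1=X_1+X_2$ and the difference $D:=Z_2-Z_1=s_{12}(X_1-X_2)$
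satisfy $D^2=(X_1-X_2)^2$ and $SD=s_{12}(X_1^2-X_2^2)$. Thus
\[
\E S=0,\qquad \E D=2m,\qquad \E S^2=\E D^2=2v,\qquad \E(SD)=2b,
\]
and (\ref{moments}) follows from $Z_1=(S-D)/2$, $Z_2=(S+D)/2$.

Let $V_i:=\E(D\mid U_i)$, so that $V_1=TX-G$ and $\Cov(D,V_i)=\Var V_i$. Since
$D$ is symmetric in $U_1,U_2$, the variable $V_2$ is an independent copy of
$V_1$. Therefore
\[
0\leq\Var(D-V_1-V_2)=\Var D-2\Var V_1=(2v-4m^2)-2(\E V_1^2-4m^2),
\]
which is (\ref{projection}).
\end{proof}

\begin{lem}
\label{lem.three}
We have $c:=\E T^2=(1-N^{-2})/3$, and $W:=TX+2G$ satisfies
\[
\E(XW)=b,\qquad \E(TW)=0,\qquad \Var W\leq v+m^2.
\]
\end{lem}

\begin{proof}
Observe that
\begin{equation}
\label{signs}
s_{12}s_{13}+s_{21}s_{23}+s_{31}s_{32}=1-\mathbf 1\{U_1=U_2=U_3\}.
\end{equation}
Indeed, up to order, the three terms are $1,-1,1$ if the $U_i$ are distinct,
$0,0,1$ if exactly two coincide, and $0,0,0$ if all coincide. Multiply
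(\ref{signs}) in turn by $1$, by $X_1$ and by $X_2X_3$, and take expectations,
conditioning the $i$th term on $U_i$. This gives
\begin{equation}
\label{three}
\begin{aligned}
3\,\E T^2&=1-N^{-2},\\
\E(T^2X)+2\,\E(TG)&=(1-N^{-2})\,\E X=0,\\
\E G^2+2\,\E(TXG)&=-vN^{-2}\leq0.
\end{aligned}
\end{equation}
The first line evaluates $c$, and the second says that $\E(TW)=0$. Since
\[
W^2=(TX-G)^2+3\,(G^2+2TXG),
\]
the third line and (\ref{projection}) yield $\E W^2\leq v+2m^2$. Finally,
(\ref{swap}) gives $\E(XW)=b$ and $\E W=-m$, so $\Var W\leq v+m^2$.
\end{proof}

We now obtain the bound for arbitrary $g$, which is Theorem 2.1 of Papadatos
(2022).

\begin{theo}
\label{theo.general}
If $N\geq2$ and $g:\mathcal P_0\to\mathbb R$ is non-constant, then
\[
\rho\big(g(U_{1:2}),g(U_{2:2})\big)\leq\frac{1-N^{-2}}{2+N^{-2}},
\]
and equality holds exactly when $g$ is affine.
\end{theo}

\begin{proof}
Both $U_{1:2}$ and $U_{2:2}$ take every value in $\mathcal P_0$ with positive
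probability, so the correlation is defined. Set
\[
a:=\frac1c-1=\frac{2+N^{-2}}{1-N^{-2}}>2,\qquad
R:=X-\frac mc\,T,\qquad
r:=\E R^2=v-(a+1)m^2.
\]
Then $\E R=0$, and $\Cov(R,W)=b$ by Lemma~\ref{lem.three}. The Cauchy--Schwarz
inequality gives
\[
b^2\leq r\Var W\leq r(v+m^2)=r^2+(a+2)\,rm^2.
\]
As $v-m^2=r+am^2$, we conclude from (\ref{moments}) that
\begin{equation}
\label{final}
\Var Z_1\,\Var Z_2=(r+am^2)^2-b^2\ \geq\ a^2m^4+(a-2)\,rm^2.
\end{equation}
Since $\Cov(Z_1,Z_2)=m^2$ and $a>2$, this proves $\rho(Z_1,Z_2)\leq1/a$.

If $\rho(Z_1,Z_2)=1/a$, then $m\neq0$ and (\ref{final}) forces $r=0$. So $X$ is a
multiple of $T$, that is, $g$ is affine. Conversely, if $X$ is a multiple of $T$,
then $R=0$. Hence $r=b=0$, and $\Var Z_1\,\Var Z_2=a^2m^4$.
\end{proof}

To deduce Theorem~\ref{theo.main}, take $g(i)=x_i$. This function is
nondecreasing, so $(g(U_{1:2}),g(U_{2:2}))$ is distributed as
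$(X_{1:2},X_{2:2})$, whether or not the population has ties. It is affine exactly
when the differences $x_{i+1}-x_i$ are all equal. \qed

\section{Concluding Remarks}
\label{sec.3}

\begin{rem}[The continuous case]
The same argument proves Theorem~\ref{theo.Terrell} directly, in the form due to
Sz\'ekely and M\'ori (1985), where $F$ is any non-degenerate distribution with
finite variance. Take the $U_i$ uniform on $(0,1)$, and let $g$ be the centered
quantile function of $F$. Then $T=2U_1-1$, and both lemmas hold with $0$ in place
of $N^{-2}$. Thus (\ref{final}) holds with $a=2$, and $\rho_{12}\leq1/2$, with
equality when $r=0$.

For the converse, we check that (\ref{projection}) is strict. Here
$D=|X_1-X_2|$ and $V_i=\phi(X_i)$, where $\phi(x):=\E|x-X|$ is continuous.
Equality in (\ref{projection}) would give $|x-y|=\phi(x)+\phi(y)-2m$ for all
$x,y$ in the support of $X$. Taking $x=y$ would show that $\phi=m$ on the
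support, which would then be a single point. Hence $\Var W<v+m^2$, and
(\ref{final}) is strict unless $r=0$, that is, unless $F$ is uniform on an
interval.
\end{rem}

\begin{rem}[Unequal probabilities]
Papadatos (2022) asks what happens when the points $x_1<\cdots<x_N$, $N\geq2$,
carry arbitrary probabilities $p_k>0$. The proof gives a partial answer. Put
$\mu:=\sum_kp_kx_k$ and $\kappa:=\sum_kp_k^3$, and assume that
\begin{equation}
\label{balance}
\sum_{k=1}^N p_k^3\,(x_k-\mu)=0,
\end{equation}
as is the case whenever the distribution is symmetric. With $\Pr(U_i=k)=p_k$, the
right-hand sides in (\ref{three}) become $1-\kappa$, $0$ and
$-\sum_kp_k^3(x_k-\mu)^2$. Also, $T=\E(s_{12}\mid U_1)$ increases by
$p_k+p_{k+1}$ as $U_1$ passes from $k$ to $k+1$. Nothing else changes, so under
(\ref{balance}) we have
\[
\rho_{12}\leq\frac{1-\kappa}{2+\kappa},
\]
with equality if and only if $(x_{k+1}-x_k)/(p_k+p_{k+1})$ does not depend on
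$k$. Condition (\ref{balance}) cannot simply be omitted. For $x_k=k$ and
$(p_1,p_2,p_3)=(1/16,3/8,9/16)$, Papadatos computes $\rho_{12}=0.3616\ldots$,
whereas $(1-\kappa)/(2+\kappa)=0.3447\ldots$\,.
\end{rem}

\end{document}
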